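# Mutual Information and the Area Law in $\varphi^4$ Statistical Field Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Shannon mutual information between two bounded open regions of $\mathbb R^d$, $d=2,3$, in the $\varphi^4_d$ theory. The field is any limit of the renormalized periodic lattice measures without external field, at arbitrary coupling and mass parameter. We show that its mutual information is finite exactly when that of the free field is, with no regularity or separation assumption on the regions. For regions in a fixed ball, the two quantities agree up to an error that is sublinear in the free one. The free mutual information is half the measure of the Brownian loops visiting both regions. We deduce a sharp area law across a thin gap along a $C^2$ boundary. Its coefficient is $\pi/24$ in two dimensions and $\zeta(3)/16\pi$ in three, at every coupling.

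## 1 Introduction

Mutual information measures all statistical dependence between two parts of a system. In lattice models with finitely many spin values and short-range interactions, it is bounded by the size of the interface between the parts [2, 3]. Such bounds count lattice sites, so they give no information about a continuum field theory.

Schröfl and Floerchinger [1] studied the continuum problem for the massive free field. They proved that the mutual information of two bounded regions is finite at positive distance and infinite for touching rectangles. They also gave a formal argument for an area law, and conjectured that such properties persist in interacting theories.

In this work we prove a quantitative form of this conjecture for the $\varphi^4_2$ and $\varphi^4_3$ theories. In three dimensions one cannot argue by a change of density. The interacting measure is singular with respect to the free field already on a torus [4], and so is its boundary law [5]. Its Markov property was established only recently, on cylinders [5]. To our knowledge, even the finiteness of the mutual information of separated regions was open for $\varphi^4_3$.

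By a *$\varphi^4_d$ field* we mean any limit on $\mathbb R^d$ of the periodic lattice measures of Section 2.1, with $d\in\{2,3\}$, coupling $\lambda>0$, mass parameter $\mu\in\mathbb R$ and no external field. Critical and low-temperature parameters are allowed. For open sets $A$ and $B$, let $I(A:B)$ be the mutual information between $(\varphi(f))_{f\in C_0^\infty(A)}$ and $(\varphi(f))_{f\in C_0^\infty(B)}$.

Let $I_0(A:B)$ be the same quantity for the free field of unit mass. It is given by
$$
I_0(A:B)=\tfrac12\Lambda\{\text{loops meeting both }A\text{ and }B\},\qquad
\Lambda=\int_0^\infty\frac{d\tau}{\tau}\,\frac{e^{-\tau}}{(4\pi\tau)^{d/2}}\int_{\mathbb R^d}dx\;\mathsf P^\tau_{x,x},\tag{1}
$$
where $\mathsf P^\tau_{x,x}$ is the law of the Brownian bridge with generator $\Delta$ and duration $\tau$. The measure $\Lambda$ is the massive Brownian loop measure [6]. Identity (1) is a form of known relations between loops and determinants ([7], [8, Props. 2.1, 2.2]), and we rederive it in Section 3. Our main result is the following.

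**Theorem** (Theorem 14). *Fix a $\varphi^4_d$ field and a ball $\mathbb B\subset\mathbb R^d$. For all open $A,B\subset\mathbb B$, $I(A:B)$ is finite if and only if $I_0(A:B)$ is. In that case*
$$
|I(A:B)-I_0(A:B)|\le C\,\bigl(1+I_0(A:B)\bigr)^{199/200},
$$
*where $C$ does not depend on $A$ and $B$.*

In particular, the two results of [1] quoted above hold for the interacting field (Corollary 15). The area law takes a sharp form.

**Theorem** (Theorem 16). *Let $\Omega\subset\mathbb R^d$ be bounded and open with $C^2$ boundary, and let $B_\varepsilon=\{x:\varepsilon<\operatorname{dist}(x,\Omega)<1\}$. For every $\varphi^4_d$ field,*
$$
\lim_{\varepsilon\to0}\varepsilon^{d-1}I(\Omega:B_\varepsilon)=\kappa_d\,|\partial\Omega|,\qquad \kappa_2=\frac{\pi}{24},\quad\kappa_3=\frac{\zeta(3)}{16\pi}.
$$

The proof observes the field in each region through white noise of decreasing strength. Derivative formulas for Gaussian channels [9, 10] turn the mutual information into an integral of squared conditional covariances. The Ding–Song–Sun inequality [11] bounds these by two-point functions, which we control by skeleton inequalities [14, 15]. This combination of inequalities is due to Bauerschmidt and Dagallier [12], who used it with a constant added mass to prove log-Sobolev inequalities. Here the added mass is concentrated on an arbitrary set and tends to infinity. We need estimates that are uniform in this mass and sharp from both sides.

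*Plan.* Section 2 defines the model and bounds its two-point function. Section 3 contains the information-theoretic identities and the continuum limit. The main results are proved in Section 4. Two auxiliary proofs are deferred to the Appendices.

*Notation and conventions.* We work on the lattice torus $a\mathbb Z^d/\ell\mathbb Z^d$, where $a^{-1}$ and $\ell$ are large powers of two. There $\int$ means $a^d\sum$, $(f,g)=\int fg$, and $\Delta$ is the lattice Laplacian. Kernels are taken with respect to $\int$, and the identity has kernel $\delta$.

Products of kernels are operator products. A function between two kernels acts by multiplication, and a function at the right end is the argument of the operator. Inequalities, absolute values and positive parts of kernels are entrywise, and $F^{\circ q}$ is the entrywise power. We write
$$
\|F\|_{[q]}=\max_x\|F(x,\cdot)\|_q,\qquad b_m=m^{d/2-2},\qquad\theta=\tfrac1{20},\qquad\beta=\tfrac1{100}.
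$$
A *potential* is a non-negative function, and $G_P=(-\Delta+P)^{-1}$. Unless stated otherwise, constants depend only on $d,\lambda,\mu$, the approximating sequence of lattices and $\mathbb B$. We use standard random walk estimates [21] freely.

## 2 Functional Integrals

### 2.1 Interacting Scalar Field Theories

For a potential $P$, let $\mathbb E_P$ be the expectation for the probability measure proportional to
$$
\exp\Bigl[-\int\Bigl(\tfrac12\varphi(-\Delta\varphi)+\tfrac\lambda4\varphi^4+\tfrac12(\nu+P)\varphi^2\Bigr)\Bigr]d\varphi,\qquad
\nu=\mu-3\lambda G_1(0,0)+6\lambda^2\int G_1(0,z)^3dz.\tag{2}
$$
Put $S_P(x,y)=\mathbb E_P\varphi(x)\varphi(y)$ and $\mathbb E=\mathbb E_0$.

We fix a sequence $a\to0$, $\ell\to\infty$ along which the variables $(\varphi,f)$, $f\in C_0^\infty(\mathbb R^d)$, converge jointly in law for $P=0$. The limit is our $\varphi^4_d$ field. Such sequences exist by [16, 17].

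We use three known results.

**(F1)** *Large mass* ([12, Sec. 4, proof of Prop. 4.1], extending [15]). There are $M_0$ and $C$, independent of $a$ and $\ell$, such that $\|S_{M_0}-G_{M_0+1}\|_{[q]}\le C$ for $q=1$ and $q=\infty$.

**(F2)** *FKG and Ding–Song–Sun inequalities* ([11], [12, Prop. 2.4]). If (2) is tilted by $e^{(h,\varphi)}$, with $h$ any real function, then its covariance kernel lies between $0$ and $S_P$.

**(F3)** *Gaussian domination* [18]. If $\int f=0$, then $\mathbb Ee^{(f,\varphi)}\le\exp[\frac12(f,(-\Delta)^{-1}f)]$.

### 2.2 Correlation Inequalities

The next Lemma consists of standard consequences of the random walk representation [13, 14]. Appendix A derives them for non-constant potentials.

**Lemma 1.** *Let $P$ and $Q$ be potentials.*

*(a) $0\le S_{P+Q}\le S_P\le S_{P+Q}+S_{P+Q}QS_P$.*

*(b) The fourth cumulant of $\varphi(x_1),\dots,\varphi(x_4)$ under $\mathbb E_P$ lies between $-6\lambda\int\prod_iS_P(x_i,z)\,dz$ and $0$.*

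Part (a) and its transpose give, for constants $m\ge0$,
$$
-\partial_mS_{P+m}\le S_{P+m}^2,\qquad S_P\le S_{P+m}+mS_{P+m}^2+m^2S_{P+m}S_0S_{P+m}.\tag{3}
$$

**Lemma 2.** *We have $\mathbb E(\varphi,f)^2\le C(\|f\|_1^2+\|f\|_2^2)$ for all $f$, and $|S_0-G_1|+|S_{M_0}-G_1|\le C$.*

*Proof.* Take a test function $f_0\ge0$ of integral one supported in $\{|x|<\frac12\}$. The variables $(\varphi,f_0)$ are tight, and $\mathbb E(\varphi,f_0)^4\le3(\mathbb E(\varphi,f_0)^2)^2$ by Lemma 1(b). The Paley–Zygmund inequality shows that their variances are bounded. Hence $\ell^{-d}\sum_{|p|\le1}\hat S_0(p)\le C$. For $|p|>1$, (F3) gives $\hat S_0(p)\le C$. This proves the first claim.

The second follows from (F1), from $0\le G_1-G_{M_0+1}\le M_0G_1^2\le C$, and from (3) with $P=0$, $m=M_0$. The last term in (3) is bounded by the first claim. ∎

In particular,
$$
S_0(0,z)\le C+C(|z|+a)^{-(d-1)/2}.\tag{4}
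$$

### 2.3 Covariance Operators

The second-order term in the equation for $S_P$ is non-local. We absorb it into the generator of a random walk with extra jumps. Put
$$
j(z)=6\lambda^2S_{M_0}(0,z)^3,\qquad Jf(x)=\int j(z)\bigl(f(x)-f(x+z)\bigr)dz,
$$
and let $L=-\Delta+J$ and $K_P=(L+P)^{-1}$. By (F1), Lemma 2 and the choice of $\nu$,
$$
\int j(z)\min(1,|z|)^{1/4}dz\le C,\qquad\Bigl|\nu+3\lambda S_0(0,0)-\int j\Bigr|\le C_0.\tag{5}
$$
For $d=2$ we also have $\int j\le C$. From now on $H$ denotes either $G$ or $K$, and $\mathcal L$ denotes $-\Delta$ or $L$ accordingly.

**Lemma 3.** *Let $m\ge1$ and let $P\ge m$ be a potential.*

*(a) $0\le H_P\le H_m$, and $\|H_P\|_{[q]}\le Cm^{-1+\frac d2(1-\frac1q)}$ for $1\le q\le\frac52$.*

*(b) $\|JH_P\|_{2\to2}\le Cm^{-7/8}$ and $\|JH_1\|_{[1]}\le C$.*

*(c) $|K_P^2-G_P^2|\le Cb_mm^{-7/8}$. If $m\le a^{-2}$, then $\|K_P-G_P\|_{[1]}\le Cm^{-3/2}$.*

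*Proof.* The kernel of $e^{-\tau L}$ is an average of translates of that of $e^{\tau\Delta}$. Both are therefore bounded by $C(1+\tau^{-d/2})$, which gives (a). Both change by at most $C\min(1,|z|\tau^{-1/2})$ in $L^1$ under translation by $z$. With (5), this bounds $\|JH_1\|_{[1]}$.

By (5), $\hat J(p)^2\le C(1+|p|^2)^{1/4}\le Cm^{-3/4}(m+|p|^2)$. Thus $\|JH_Pg\|_2^2\le Cm^{-3/4}(H_Pg,g)\le Cm^{-7/4}\|g\|_2^2$, proving (b).

The identity $K_P-G_P=-G_PJK_P$ now gives $\|K_P-G_P\|_{[2]}\le Cm^{d/4-15/8}$, and the first bound in (c) follows. It also follows that a row of $K_P-G_P$ has $L^1$ norm at most $Cm^{-3/2}$ within distance $m^{-1/4}$ of the diagonal. Beyond that distance, a row of $G_m$ has mass at most $Cm^{-3/2}$ by Chebyshev's inequality. The same then holds for $K_m$, since both rows have total mass $1/m$. Using $H_P\le H_m$ completes the proof. ∎

We now compare $S_P$ with $K_P$. The constants do not depend on the size or regularity of $P$.

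**Proposition 4.** *There is $M\ge\max(2,M_0)$ such that, for every $m\ge M$ and every potential $P\ge m$, there is a symmetric kernel $R_P\ge S_P$ satisfying*

*(a) $R_P=(\delta+T_P)K_P$, where $T_P\ge0$ and $\|T_P\|_{[1]}\le Cm^{-1/4}$;*

*(b) $R_P^2\le K_P^2+Cm^{-1/4}b_m^\theta\,(K_P^2)^{\circ(1-\theta)}$;*

*(c) $R_P1\le K_P1+Cm^{-5/4}(mK_P1)^{1-\theta}$.*

*Proof.* Let $P\ge m\ge\max(2,M_0)$ and put $W(x)=C_0+3\lambda(S_0-S_P)(x,x)\ge0$. Integration by parts in (2) gives
$$
(-\Delta+\nu+P)S_P(x,y)+\lambda\mathbb E_P\varphi(x)^3\varphi(y)=\delta(x,y).
$$
Insert the lower bound of Lemma 1(b), and use $6\lambda^2S_P(x,z)^3\le j(z-x)$ and (5). This yields $(L+P-W)S_P\le\delta$, hence $S_P\le K_P+K_PWS_P$.

Let $w_P=\max_x\int K_P(x,z)W(z)\,dz$. For $0\le r<1/w_P$ define
$$
R^{(r)}=(L+P-rW)^{-1}=K_P+rK_PWK_P+\cdots.
$$
If $w_P<1$, iteration gives $S_P\le R^{(1)}$.

*Step 1: $w_P\le\frac14$ implies $w_P\le C_1m^{-1/4}$.* Let $X$ be the walk with generator $-L$, killed at rate $P$. Write $\zeta$ for its lifetime and $X_\zeta$ for its position at death. Khasminskii's argument gives $E_x(\int_0^\zeta W(X_r)\,dr)^n\le n!\,w_P^n$, so $E_x\exp(2\int_0^\zeta W)\le2$. By Lemma 1(a) and the Feynman–Kac formula,
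$$
W(z)\le C_0+3\lambda(R^{(1)}PS_0)(z,z)=C_0+3\lambda E_z\bigl[e^{\int_0^\zeta W}S_0(z,X_\zeta)\bigr].
$$
The Markov property and the Cauchy–Schwarz inequality then give
$$
w_P\le\frac{C_0}m+C\max_x\Bigl\|\max_y\int_0^\zeta S_0(X_r,y)\,dr\Bigr\|_{L^2(E_x)}.\tag{6}
$$

For $a\le\rho\le1$, let $O_\rho$ be the largest total time that $X$ spends in a ball of radius $\rho$. Then
$$
O_\rho^4\le24\int_{0<r_1<\dots<r_4<\zeta}\ \prod_{i=2}^4\mathbf 1\{|X_{r_i}-X_{r_{i-1}}|\le2\rho\}\,dr.
$$
Since $\|K_P\|_{[2]}\le C$, the expected time in a given ball of radius $2\rho$ is at most $C\rho^{d/2}$. Hence $E_xO_\rho^4\le Cm^{-1}\rho^{3d/2}$.

By (4), the variable inside the norm in (6) is at most $C\zeta+C\sum_\rho\rho^{-(d-1)/2}O_\rho$, summed over dyadic $\rho\in[a,1]$. Its $L^4$ norm is at most $Cm^{-1/4}(1+\sum_\rho\rho^{(4-d)/8})\le Cm^{-1/4}$. This proves the implication.

*Step 2: continuity.* Choose $M$ with $C_1M^{-1/4}\le\frac1{40}$, and let $m\ge M$. On a fixed lattice, $r\mapsto w_{P+r}$ is continuous and tends to zero as $r\to\infty$. By Step 1 it never equals $\frac14$. Therefore $w_P\le C_1m^{-1/4}$, and (a) holds with $R_P=R^{(1)}$.

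*Step 3: interpolation.* Let $p=m^{1/4}/(2C_1)$, so that $p\ge1/\theta$ and $pw_P\le\frac12$. By the Feynman–Kac formula, $f(r)=(R^{(r)})^2(x,y)$ is increasing and log-convex on $[0,p]$. Thus
$$
f(1)-f(0)\le f(0)\bigl[(f(p)/f(0))^{1/p}-1\bigr]\le(p\theta)^{-1}f(0)^{1-\theta}f(p)^\theta.
$$
Since $f(p)\le4\|K_P\|_{[2]}^2\le Cb_m$, this proves (b). For (c), take $f(r)=R^{(r)}1(x)$ and use $f(p)\le2/m$. ∎

## 3 Information Theory

### 3.1 Noisy Observations

Let $\varphi$ have the law (2) with zero potential, and let $\xi$ be an independent white noise. For a potential $P$ define
$$
Y_P=\sqrt P\,\varphi+\xi,\qquad\iota(P)=I(\varphi:Y_P),\qquad\Sigma_P=\operatorname{Cov}(\varphi\mid Y_P),\qquad\bar\Sigma_P=\mathbb E\Sigma_P.
$$
Given $Y_P$, the field has the law (2) with potential $P$, tilted by the external field $\sqrt P\,Y_P$. By (F2),
$$
0\le\Sigma_P\le S_P.\tag{7}
$$
Along a piecewise linear increasing path of potentials, the derivative formulas for Gaussian channels [9, 10, 19] read
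$$
\frac d{dt}\iota(P_t)=\frac12\int\dot P_t(x)\bar\Sigma_{P_t}(x,x)\,dx,\qquad
\frac d{dt}\bar\Sigma_{P_t}=-\mathbb E\bigl[\Sigma_{P_t}\dot P_t\Sigma_{P_t}\bigr].\tag{8}
$$
They hold for any random vector with finite moments of all orders.

Let $\mathcal I(U,V)$ be the mutual information between observations $Y_U$ and $Y'_V$ made with independent noises. Choose piecewise linear increasing paths $U_t$ from $0$ to $U$ and $V_s$ from $0$ to $V$. For a kernel $F$ that may depend on $(t,s)$, set
$$
d\pi=\dot U_t(x)\dot V_s(y)\,dx\,dy\,dt\,ds,\qquad\|F\|_\pi^2=\int F(x,y)^2\,d\pi.
$$

**Proposition 5.** *With $P=U_t+V_s$,*
$$
\|\bar\Sigma_P\|_\pi^2\le2\,\mathcal I(U,V)=\mathbb E\|\Sigma_P\|_\pi^2\le\|S_P\|_\pi^2.
$$

*Proof.* The two observations are independent given $\varphi$, and together they carry the same information about $\varphi$ as $Y_{U+V}$. The chain rule gives $\mathcal I(U,V)=\iota(U)+\iota(V)-\iota(U+V)$. This is the integral of $-\partial_t\partial_s\iota(U_t+V_s)$, which is evaluated by (8). The two bounds follow from Jensen's inequality and (7). ∎

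For the free field of unit mass, $\Sigma_P=G_{P+1}$ and $2\iota(P)=\log\det(-\Delta+1+P)-\log\det(-\Delta+1)$. We denote twice its value of $\mathcal I(U,V)$ by $\Phi$. Writing the determinants in terms of heat kernels gives
$$
\Phi=\|G_{P+1}\|_\pi^2=\int_0^\infty\frac{d\tau}\tau e^{-\tau}\int dx\;E_x\bigl[\Psi_\tau\,\delta(\omega_\tau,x)\bigr],\tag{9}
$$
where $\omega$ is the walk with generator $\Delta$ and
$$
\Psi_\tau=\bigl(1-e^{-\int_0^\tau U(\omega_r)dr}\bigr)\bigl(1-e^{-\int_0^\tau V(\omega_r)dr}\bigr).
$$

### 3.2 The Continuum Limit

Let $D(P)$ be the relative entropy of $Y_P$ with respect to white noise. Then
$$
D(P)=\tfrac12\mathbb E(\varphi,P\varphi)-\iota(P),\qquad\mathcal I(U,V)=D(U+V)-D(U)-D(V).\tag{10}
$$
A *step potential* is one that is constant on the half-open dyadic cubes of some side $2^{-n_0}$. For $n\ge n_0$, let $\Pi_n$ average over the dyadic cubes of side $2^{-n}$. Let $D_n(P)$ be the relative entropy of $\Pi_nY_P$ with respect to $\Pi_n\xi$.

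**Lemma 6.** *Let $P$ be a step potential whose support has volume at most $v$, where $v\ge1$.*

*(a) For small $a$, $D(P)\le Cv$, where $C$ depends on $P$ only through $n_0$ and $\|P\|_\infty$.*

*(b) For fixed $P$, $D(P)-D_n(P)\to0$ as $n\to\infty$, uniformly over the lattices with $a\le2^{-n}$.*

The proof is in Appendix B. For a bounded open set $A$, let $A_k$ be the union of the dyadic cubes of side $2^{-k}$ whose closures lie in $A$.

**Proposition 7.** *For compactly supported step potentials, $\mathcal I(U,V)$ has a limit $\mathcal I_\infty(U,V)$ along the sequence of lattices. For bounded open $A$ and $B$,*
$$
I(A:B)=\lim_{k\to\infty}\mathcal I_\infty(k\mathbf 1_{A_k},k\mathbf 1_{B_k})\in[0,\infty].
$$
*The same is true for the free field, and (1) holds.*

*Proof.* By Lemma 2, the limiting field can be tested against indicators of cubes, and the lattice cube averages converge in law. Their fourth moments are bounded by Lemma 1(b). For fixed $n$, the densities of $\Pi_nY_P$ relative to $\Pi_n\xi$ converge pointwise, and their logarithms are bounded in modulus by $C(1+|y|^2)$. So $D_n(P)$ converges.

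By (10) and Lemma 6(b), $\mathcal I(U,V)$ therefore converges. Its limit is the supremum over $n$ of $I(\Pi_nY_U:\Pi_nY'_V)$ for the continuum field.

Data processing gives $\mathcal I_\infty(k\mathbf 1_{A_k},k\mathbf 1_{B_k})\le I(A:B)$. Conversely, fix finitely many dyadic cubes with closures in $A$, and finitely many with closures in $B$. For large $k$, the two observations determine the respective field averages up to a noise of order $k^{-1/2}$. By Lemma 2, such averages generate the $\sigma$-algebras of $A$ and $B$ up to null sets. Lower semicontinuity of mutual information gives the reverse inequality in the limit.

These arguments apply equally to the free field. In (9), the integral over $x$ is at most $C\|U\|_1\|V\|_\infty\tau^2(1+\tau^{-d/2})$. The invariance principle for bridges and dominated convergence give $\Phi\to\int\Psi\,d\Lambda$. A continuous loop meets an open set exactly when it spends positive time there. Monotone convergence in $k$ now yields (1). ∎

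## 4 Mutual Information in the Interacting Theory

Fix step potentials $U,V$ supported in $\mathbb B$, and write $P=U_t+V_s$ and $N=1+\Phi$. We show that both bounds in Proposition 5 are close to $\Phi$. Constants do not depend on $U$ and $V$. Terms $o(1)$ vanish along the sequence of lattices for fixed $U$ and $V$.

### 4.1 Choice of the Paths

For $m\ge1$ let
$$
h^H_{U,m}=H_{U+m}U=1-mH_{U+m}1.
$$
This is the probability that the walk is killed by $U$ before an independent exponential time of rate $m$. It increases with $U$ and decreases with $m$.

We increase the potential at a rate given by its equilibrium charge:
$$
e^H=U\cdot(H_{U+1}1),\qquad e=e^G+e^K,\qquad U_t=\min(te,U).\tag{11}
$$
Note that $e\le2U$, and $e>0$ wherever $U>0$. The path $V_s$ is defined in the same way.

**Lemma 8.** *Let $U$ be any potential supported in $\mathbb B$, let $m\ge1$, and let $Q\ge U_t+m$.*

*(a) $\int h^H_{U,m}\le C$ and $\int\dot U_t\le C$.*

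*(b) $H_Q1\le\min(1/m,2/t)$ wherever $\dot U_t>0$.*

*(c) $H_Q\dot U_t\le C(1+t)^{-1}h^H_{U,m}$.*

*Proof.* (a) The function $h^H_{U,1}$ minimizes $(f,(\mathcal L+1)f)+\int U(1-f)^2$, and the minimum equals $\int e^H=\int h^H_{U,1}$. Test with a fixed $f\in C_0^\infty$ equal to one on $\mathbb B$.

(b) Put $q=H_{U+1}1$. At each point, either $U_t=U$ or $U_t/t=e\ge Uq$. Hence
$$
(\mathcal L+1+U_t)(q+1/t)=1-(U-U_t)q+(1+U_t)/t\ge1,
$$
so $H_Q1\le q+1/t$. Where $\dot U_t>0$ we have $te\le U$, and therefore $q\le1/t$.

(c) For $t\ge1$, use $\dot U_t\le U_t/t$ and $H_QU_t\le h^H_{U_t,m}\le h^H_{U,m}$.

For $t\le1$, note that $H_1e^H=h^H_{U,1}\le1$. The identities $G_1=(\delta+G_1J)K_1$ and $K_1=(\delta-K_1J)G_1$, with Lemma 3(b), then give $H_1e\le C$. Thus
$$
H_Q\dot U_t\le H_me=H_{U+m}e+H_{U+m}UH_me\le Ch^H_{U,m}.\qquad∎
$$

Put $n^H_m=(h^H_{U,m},h^H_{V,m})$. By Lemma 8(a), $n_m^H\le C$.

**Lemma 9.** *For $m\ge1$ and $0<\alpha\le1$,*
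$$
\int(H_{P+m}^2)^{\circ(1+\alpha)}d\pi\le C_\alpha\,n^H_m.
$$

*Proof.* Use $\|f\|_2\le\|f\|_1^{1/6}\|f\|_{5/2}^{5/6}$ with Lemmas 3(a) and 8(b). This gives $H^2_{P+m}(x,y)\le C[(1+t)(1+s)]^{-1/6}$, $\pi$-almost everywhere. By Lemma 8(c),
$$
\iint\dot U_t(x)H^2_{P+m}(x,y)\dot V_s(y)\,dx\,dy=(H_{P+m}\dot U_t,H_{P+m}\dot V_s)\le\frac{Cn^H_m}{(1+t)(1+s)}.
$$
Multiply by the $\alpha$-th power of the first bound and integrate over $t$ and $s$. ∎

The next Lemma bounds $n^H_m$ in terms of the free mutual information. It takes the place of any geometric assumption on the regions.

**Lemma 10.** *For $1\le m\le a^{-2}$,*
$$
n^G_m\le C\bigl(m^{-d/2+\beta}N\bigr)^{1-\beta},\qquad n^K_m\le n^G_m+Cm^{-7/8}.
$$

*Proof.* The second bound follows from $h^K_{U,m}-h^G_{U,m}=-K_{U+m}Jh^G_{U,m}$ and Lemmas 3(b) and 8(a). Since $n_m^G\le C$, for the first it suffices to prove $n^G_m\le Cm^{-d/2+\beta}N$.

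Call a quantity negligible if it is $O(m^{-k})$ for every $k$. We use the moment bounds $E_0\max_{r\le\tau}|\omega_r|^{2k}\le C_k(\tau+a^2)^k$. At distance more than one from $\mathbb B$, the function $h^G_{U,m}$ is negligible. By Lemma 8(a), so is the contribution of these points to $n_m^G$.

Put $\sigma=m^{-1+\beta/d}$ and $\sigma'=m^{-1+2\beta/d}$. The product $h^G_{U,m}(z)h^G_{V,m}(z)$ is the probability that two independent walks from $z$ are killed by $U$ and $V$, respectively, before independent exponential times of rate $m$. Up to negligible probability, both exponential times are less than $\sigma/2$, and the unkilled walks are within $\sqrt{\sigma'}$ of each other at time $\sigma/2$. Joining the two walks at $z$ and using reversibility, we obtain
$$
n^G_m\le\int dx\;E_x\bigl[\Psi_\sigma;\ |\omega_\sigma-x|\le\sqrt{\sigma'}\bigr]+Cm^{-d/2}.
$$

We close this path into a loop. Let $\tau\in[2\sigma',3\sigma']$. Since $\sigma'\ge a^2$, the heat kernel at time $\tau-\sigma$ is at least $c\,\sigma'^{-d/2}$ at distances up to $\sqrt{\sigma'}$. Also $\Psi_\tau\ge\Psi_\sigma$. Restricting (9) to these values of $\tau$ shows that the last integral is at most $C\sigma'^{d/2}\Phi=Cm^{-d/2+\beta}\Phi$. ∎

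### 4.2 The Upper Bound

**Proposition 11.** $\|S_P\|_\pi\le\sqrt\Phi+CN^{(1-\beta)/2}+o(1)$.

*Proof.* Put $S'=S_{P+M}$. By (3), $S_P\le S'+MS'^2+M^2S'S_0S'$. Proposition 4(b) and Lemma 9 give $\|S'^2\|_\pi\le C$.

Where $\dot U_t(x)>0$, Proposition 4(c) and Lemma 8(b) give $\|S'(x,\cdot)\|_1\le C(1+t)^{-19/20}$. Interpolating with $\|S'\|_{[2]}\le C$, we get $\|S'(x,\cdot)\|_{5/4}\le C(1+t)^{-57/100}$. Since $S_0\le G_1+C$ and $\|G_1\|_{[5/2]}\le C$, Young's inequality gives
$$
(S'S_0S')(x,y)\le C[(1+t)(1+s)]^{-57/100}\qquad\pi\text{-a.e.}
$$
By Lemma 8(a), $\|S'S_0S'\|_\pi\le C$.

It remains to estimate $S'$. We use (3), Proposition 4(b) and $\int_1^\infty G^2_{P+m}\,dm=G_{P+1}$ to obtain
$$
S'\le G_{P+1}+S_{a^{-2}}+\int_M^{a^{-2}}\Bigl(|K^2_{P+m}-G^2_{P+m}|+Cm^{-1/4}(K^2_{P+m})^{\circ(1-\theta)}\Bigr)dm.\tag{12}
$$
Here $\|S_{a^{-2}}\|_\pi^2\le\|U\|_1\|V\|_\infty\|S_{a^{-2}}\|_{[2]}^2=o(1)$, by Proposition 4(a) and Lemma 3(a).

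The first integrand is bounded both by $Cb_mm^{-7/8}$ and by $\max(K^2_{P+m},G^2_{P+m})$. Lemmas 9 and 10, with $b_m\le m^{-1/2}$, give
$$
\|K^2_{P+m}-G^2_{P+m}\|_\pi^2\le C(b_mm^{-7/8})^{1-\beta}(n^G_m+n^K_m)\le Cm^{-11/5}N^{1-\beta}.\tag{13}
$$

Since $(m-1)G^2_{P+m}\le G_{P+1}$, (13) also implies $\|K^2_{P+m}\|_\pi\le C\sqrt N/m$. Hölder's inequality and Lemma 9 with $\alpha=\frac12$ yield
$$
\|(K^2_{P+m})^{\circ(1-\theta)}\|_\pi\le C\|K^2_{P+m}\|_\pi^{1-4\theta}\le Cm^{-4/5}N^{2/5}.
$$
The integrand in (12) therefore has norm at most $Cm^{-21/20}N^{(1-\beta)/2}$, which is integrable in $m$. ∎

### 4.3 The Lower Bound

Inequality (7) provides only the trivial lower bound on conditional covariances. We obtain a sharp one by inserting the upper bound into the exact identity (8).

**Lemma 12.** *For $M\le m\le a^{-2}$ and every potential $Q$ supported in $\mathbb B$,*
$$
\mathbb E\Sigma^2_{Q+m}\ge G^2_{Q+m}-Cb_mm^{-1/30}.
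$$

*Proof. Step 1: constant potentials.* We claim that
$$
\bar\Sigma_m1\ge m^{-1}-Cm^{-11/10}.\tag{14}
$$

Let $d=2$. Write $\mathcal H$ for the action of the conditional law given $Y_m$, and $\partial$ for the derivative along constant shifts of $\varphi$. Under this law, integration by parts shows that $\operatorname{Cov}((1,\varphi),\partial\mathcal H)=\ell^d$, and that the variance of $\partial\mathcal H$ is the mean of $\int(\nu+m+3\lambda\varphi^2)$. Average over $Y_m$ and apply the Cauchy–Schwarz inequality. By translation invariance,
$$
1\le(\bar\Sigma_m1)\bigl(\nu+m+3\lambda S_0(0,0)\bigr).
$$
The last factor is at most $m+C$, by (5) and $\int j\le C$. This proves (14).

Let $d=3$. By (8) and (10), $D'(r)=\frac12\ell^d(S_0-\bar\Sigma_r)(0,0)$ for constant potentials $r$. This derivative is non-negative and increasing. Lemma 6(a) gives $D(2M)\le C\ell^d$, hence $(S_0-\bar\Sigma_M)(0,0)\le C$. The kernel $S_0-\bar\Sigma_M$ is the covariance of the conditional mean and is translation invariant, so all its entries are bounded. Thus $\bar\Sigma_M\ge G_1-C$.

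For $r\ge M$, (7), Proposition 4(b) and Lemma 3(c) give $\Sigma_r^2\le G_r^2+Cr^{-3/4}$. Integrating (8) from $M$ to $m$ yields $\bar\Sigma_m\ge G_m-Cm^{1/4}$. Integrate this over a ball of radius $\rho=m^{-9/20}\ge a$, and use $\bar\Sigma_m\ge0$ outside it. We find
$$
\bar\Sigma_m1\ge m^{-1}-Cm^{-2}\rho^{-2}-Cm^{1/4}\rho^3,
$$
which is (14).

*Step 2: row sums.* Let $Q_r$ be the path (11) from $0$ to $Q$. In this step $K$, $R$ and $T$ carry the index $Q_r+m$. By Proposition 4 and Lemma 8,
$$
\begin{aligned}
R\dot Q_rR1-K\dot Q_rK1&=(\delta+T)K\dot Q_r(R1-K1)+TK\dot Q_rK1\\
&\le Cm^{-5/4}(1+r)^{-1}\min(1,2m/r)^{1-\theta}.
\end{aligned}
$$
The integral of this bound over $r$ is at most $Cm^{-5/4}\log m$. Moreover, $\int_0^\infty K\dot Q_rK1\,dr=m^{-1}-K_{Q+m}1$. Using (7), (8) and (14), we get
$$
\bar\Sigma_{Q+m}1\ge\bar\Sigma_m1-\int_0^\infty R\dot Q_rR1\,dr\ge K_{Q+m}1-Cm^{-11/10}.\tag{15}
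$$

*Step 3: entries.* Now all kernels carry the index $Q+m$. Let $\Theta=(G-\Sigma)_+$. Since $R\ge K$ and $R\ge\Sigma$, we have $\Theta\le|G-K|+(R-\Sigma)$. Lemma 3(c), Proposition 4(c) and (15) give $\|\mathbb E\Theta\|_{[1]}\le Cm^{-11/10}$.

From $\Sigma\ge G-\Theta\ge0$ we get $\Sigma^2\ge G^2-\Theta G-G\Theta$. Since $0\le\Theta\le G$, Hölder's inequality gives
$$
(\mathbb E\Theta)G\le\|\mathbb E\Theta\|_{[5/3]}\|G\|_{[5/2]}\le\|\mathbb E\Theta\|_{[1]}^{1/3}\|G\|_{[5/2]}^{5/3}\le Cb_mm^{-1/30}.
$$
The transposed term obeys the same bound. ∎

**Proposition 13.** $\|\bar\Sigma_P\|_\pi\ge\sqrt\Phi-CN^{(1-\beta)/2}-o(1)$.

*Proof.* By (7) and (8), $\bar\Sigma_P\ge\int_M^{a^{-2}}\mathbb E\Sigma^2_{P+m}\,dm$. Therefore
$$
G_{P+1}\le\bar\Sigma_P+G_{a^{-2}}+\int_1^MG^2_{P+m}\,dm+\int_M^{a^{-2}}\bigl(G^2_{P+m}-\mathbb E\Sigma^2_{P+m}\bigr)_+dm.
$$
The second term has norm $o(1)$. The third has bounded norm by Lemma 9.

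By Lemma 12, the last integrand is at most $\min(G^2_{P+m},Cb_mm^{-1/30})$. By Lemmas 9 and 10, its squared norm is at most
$$
C(b_mm^{-1/30})^{1-\beta}n^G_m\le C\bigl(m^{-2-1/30+\beta}N\bigr)^{1-\beta}.
$$
Since $(2+\frac1{30}-\beta)(1-\beta)>2$, the norm is integrable in $m$. ∎

### 4.4 Comparison with the Free Field

**Theorem 14.** *Fix a $\varphi^4_d$ field, $d\in\{2,3\}$, and a ball $\mathbb B$. There is a constant $C$ with the following property. For all open $A,B\subset\mathbb B$, $I(A:B)$ is finite if and only if $I_0(A:B)$ is, and in that case*
$$
|I(A:B)-I_0(A:B)|\le C\bigl(1+I_0(A:B)\bigr)^{199/200}.
$$

*Proof.* Propositions 5, 11 and 13 give $|\sqrt{2\mathcal I(U,V)}-\sqrt\Phi|\le CN^{(1-\beta)/2}+o(1)$. Let $\Phi_\infty$ be the limit of $\Phi$ along the lattices. Then
$$
|2\mathcal I_\infty(U,V)-\Phi_\infty|\le C(1+\Phi_\infty)^{1-\beta/2},
$$
with $C$ independent of $U$ and $V$. Take $U=k\mathbf 1_{A_k}$ and $V=k\mathbf 1_{B_k}$, and let $k\to\infty$ using Proposition 7. The error is sublinear in $\Phi_\infty$, so the two limits are finite or infinite together. ∎

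**Corollary 15.** *For every $\varphi^4_d$ field and disjoint bounded open sets $A,B$, the following hold.*

*(a) If $\operatorname{dist}(A,B)>0$, then $I(A:B)<\infty$.*

*(b) If $A$ and $B$ contain non-empty truncated open cones with a common vertex, then $I(A:B)=\infty$. This covers touching rectangles and tangent balls.*

*(c) There are pairs with $\operatorname{dist}(A,B)=0$ and $I(A:B)<\infty$.*

*Proof.* By Theorem 14 it suffices to check these statements for (1).

(a) A loop meeting both sets has diameter at least $\operatorname{dist}(A,B)$. The diameter of a Brownian bridge has Gaussian tails, so the integral in (1) converges.

(b) Place the vertex at the origin. Consider the loops that stay in $\{r<|x|<2r\}$, have duration in $[r^2,2r^2]$, and meet both cones. By scaling, their measure is bounded below by a positive constant for all small $r$. For dyadic $r$ these families are disjoint.

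(c) Let $A$ be a ball, and let $x_k\notin\bar A$ converge to a point of $\partial A$. The loops through a given point have measure zero. By (a), there are small balls around the $x_k$, disjoint from $\bar A$, such that the loops meeting $A$ and the $k$-th ball have measure at most $2^{-k}$. Let $B$ be their union. ∎

*Remark.* Let $A^r=\{x\in A:\operatorname{dist}(x,\partial A)<r\}$. For disjoint $A$ and $B$, a continuous loop meets both sets exactly when it meets both $A^r$ and $B^r$. Hence $I_0(A:B)=I_0(A^r:B^r)$ for every $r>0$. This is a rigorous version of the boundary identity proposed in [1]. When $I_0(A:B)$ is finite, Theorem 14 transfers the identity to the interacting field up to the sublinear error, uniformly in $r$.

### 4.5 The Area Law

**Theorem 16.** *Let $\Omega\subset\mathbb R^d$ be bounded and open with $C^2$ boundary, and let $B_\varepsilon=\{x:\varepsilon<\operatorname{dist}(x,\Omega)<1\}$. For every $\varphi^4_d$ field, $d\in\{2,3\}$,*
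$$
\lim_{\varepsilon\to0}\varepsilon^{d-1}I(\Omega:B_\varepsilon)=\frac{\Gamma(d/2)\,\zeta(d)}{(4\pi)^{d/2}}\,|\partial\Omega|.
$$

*Proof.* By Theorem 14 it suffices to treat $I_0$. Let $\mathsf b$ be the Brownian bridge from $0$ to $0$ with generator $\Delta$ and duration one, and let $\mathsf D$ be its diameter. Let $\varrho$ be the signed distance to $\partial\Omega$, negative in $\Omega$.

The loop $x+\varepsilon\sqrt u\,\mathsf b$ meets both regions exactly when $\varrho$ takes on it a value below $0$ and a value above $\varepsilon$. Let $v_\varepsilon(u,\mathsf b)$ be the volume of the set of such $x$. Substituting $\tau=\varepsilon^2u$ in (1) gives
$$
2\varepsilon^{d-1}I_0(\Omega:B_\varepsilon)=\int_0^\infty\frac{du}{u\,(4\pi u)^{d/2}}\;E\bigl[e^{-\varepsilon^2u}\varepsilon^{-1}v_\varepsilon(u,\mathsf b)\bigr].
$$
The set $\{|\varrho|\le r\}$ has volume at most $C(r+r^d)$. The expression in brackets is therefore at most $C\sqrt u\,(\mathsf D+\mathsf D^d)\mathbf 1\{\sqrt u\,\mathsf D>1\}$. This is an integrable majorant because $d>1$.

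Use normal coordinates $x=y+\varepsilon r\,\mathbf n(y)$, where $y\in\partial\Omega$ and $\mathbf n$ is the outward normal. For fixed $u$ and $\mathsf b$ and bounded $r$,
$$
\varrho(x+\varepsilon\sqrt u\,\mathsf b)=\varepsilon\bigl(r+\sqrt u\,\mathbf n(y)\cdot\mathsf b\bigr)+O(\varepsilon^2).
$$
Hence $\varepsilon^{-1}v_\varepsilon\to\int_{\partial\Omega}(\sqrt u\,\mathsf w_y-1)_+\,dS(y)$, where $\mathsf w_y$ is the length of the range of $\mathbf n(y)\cdot\mathsf b$.

The law of $\mathsf w=\mathsf w_y$ does not depend on $y$. It is given by $\mathsf P(\mathsf w>r)=2\sum_{k\ge1}(2k^2r^2-1)e^{-k^2r^2}$, see [20]. Termwise integration gives $E\mathsf w^d=d(d-1)\Gamma(d/2)\zeta(d)$. Finally,
$$
\int_0^\infty u^{-1-d/2}(\sqrt u\,\mathsf w-1)_+\,du=\frac{2\,\mathsf w^d}{d(d-1)},
$$
and dominated convergence completes the proof. ∎

## 5 Conclusion

In the $\varphi^4_2$ and $\varphi^4_3$ theories, the interaction does not affect whether two bounded open regions share finite information. Within a fixed ball, it also does not affect the leading behaviour when that information is large. Both questions are decided by Brownian loops. In particular, the mutual information of separated bounded regions is finite even at the critical point.

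We have not tried to optimize the exponent $199/200$, and our estimate does not determine the subleading terms of the area law. The proof relies on correlation inequalities for a one-component ferromagnet, so other interactions would require additional arguments.

## Appendix A Proof of the Correlation Inequalities

For a path $\omega$ of duration $\tau$, let $\eta(z)=\int_0^\tau\delta(\omega_r,z)\,dr$, and write $\int_{x\to y}(\cdot)=\int_0^\infty d\tau\,E_x[\delta(\omega_\tau,y)\,(\cdot)]$. Define
$$
\mathsf z_P(\omega)=e^{-(\nu+P,\eta)-\lambda(\eta,\eta)}\;\mathbb E_Pe^{-\lambda(\eta,\varphi^2)}.
$$
The representation of Brydges, Fröhlich and Spencer [13] states that
$$
S_P(x,y)=\int_{x\to y}\mathsf z_P,\qquad
\mathbb E_P\prod_{i=1}^4\varphi(x_i)=\sum_{i=2}^4\int_{x_1\to x_i}\mathsf z_P\;S_{P+2\lambda\eta}(x_k,x_l),
$$
where $\{i,k,l\}=\{2,3,4\}$. For a concatenation of two paths, the definition gives
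$$
\mathsf z_P(\omega_1\omega_2)=\mathsf z_P(\omega_1)\,\mathsf z_{P+2\lambda\eta_1}(\omega_2).\tag{16}
$$

*Proof of Lemma 1.* By the Griffiths inequalities, $S_P$ is non-negative and decreasing in $P$. Consequently
$$
\mathbb E_Pe^{-\lambda(\eta,\varphi^2)}=\exp\Bigl[-\lambda\int_0^1dr\int\eta(z)\,S_{P+2r\lambda\eta}(z,z)\,dz\Bigr]
$$
increases with $P$. Hence $\mathsf z_Pe^{-(Q,\eta)}\le\mathsf z_{P+Q}$.

Insert
$$
1=e^{-(Q,\eta)}+\int_0^\tau Q(\omega_r)\,e^{-\int_0^rQ(\omega_{r'})dr'}dr
$$
into the formula for $S_P$, and split the path at time $r$ using (16). The second part of the path integrates to $S_{P+2\lambda\eta_1}\le S_P$. This proves (a).

The same splitting gives $\int_{x\to y}\mathsf z_P\,\eta(z)\le S_P(x,z)S_P(z,y)$. By (a), $0\le S_P-S_{P+2\lambda\eta}\le2\lambda S_P\eta S_P$. Inserting these bounds into the three terms of the four-point formula proves (b). ∎

## Appendix B Relative Entropy with Respect to White Noise

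*Proof of Lemma 6.* Let $\Gamma_n$ be the direct sum of the inverse Neumann Laplacians, acting on mean-zero functions, of the dyadic cubes of side $2^{-n}$ in the support of $P$. It commutes with $P$, and
$$
\|\Gamma_n\|_{2\to2}\le C4^{-n},\qquad\|\Gamma_n\|^2_{\rm HS}\le Cv\,2^{-n(4-d)}.
$$
Deleting the bonds between cubes lowers the Dirichlet form. So (F3) gives $\mathbb Ee^{(f,\varphi)}\le e^{(f,\Gamma_nf)/2}$ for $f$ in the range of $\Gamma_n$.

Let $\varphi'$ be an independent copy of $\varphi$, and put $\Xi_n=(\varphi,P(1-\Pi_n)\varphi')$. Apply the last bound to $\varphi$, linearize the resulting square by a Gaussian integral, and apply the bound to $\varphi'$. If $|c|\,\|P\|_\infty\|\Gamma_n\|_{2\to2}\le\frac12$, this gives
$$
\mathbb Ee^{c\,\Xi_n}\le\det(1-c^2P^2\Gamma_n^2)^{-1/2}\le\exp\bigl(c^2\|P\|_\infty^2\|\Gamma_n\|_{\rm HS}^2\bigr).\tag{17}
$$
In particular, $\mathbb E\,\Xi_n^2\to0$ uniformly in the lattice. Fix $n_1\ge n_0$ such that (17) holds with $n=n_1$ and $c=2$.

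Let $\mathcal E_k$ be the event $k\le(\varphi,P\Pi_{n_1}\varphi)<k+1$, and let $p_k$ be its probability. By Lemmas 2 and 1(b),
$$
\sum_kkp_k\le Cv,\qquad\sum_kk^2p_k\le Cv^2.
$$
The density of $Y_P$ with respect to the white noise law $\gamma$ is $Z=\sum_kZ_k$, where
$$
Z_k(y)=\mathbb E\bigl[e^{(y,\sqrt P\varphi)-(\varphi,P\varphi)/2};\ \mathcal E_k\bigr].
$$
On $\mathcal E_k\times\mathcal E_k$ we have $(\varphi,P\varphi')\le k+1+\Xi_{n_1}$. Hence
$$
\|Z_k\|^2_{L^2(\gamma)}=\mathbb E\bigl[e^{(\varphi,P\varphi')};\ \mathcal E_k\times\mathcal E_k\bigr]\le e^{k+Cv}.
$$
Jensen's inequality and the bound $p\log(1/p)\le kp+e^{-k}$ give
$$
\int Z_k\log\frac{Z_k}{p_k}\,d\gamma\le p_k\log\frac{\|Z_k\|^2_{L^2(\gamma)}}{p_k^2}\le(3k+Cv)p_k+2e^{-k}.\tag{18}
$$
Summing over $k$ and using the convexity of relative entropy proves (a).

For (b), let a bar denote conditional expectation under $\gamma$ given $\Pi_ny$. The log-sum inequality gives
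$$
0\le D(P)-D_n(P)=\int Z\log\frac Z{\bar Z}\,d\gamma\le\sum_k\int\bigl(Z_k\log Z_k-\bar Z_k\log\bar Z_k\bigr)d\gamma.
$$
Each term is non-negative and bounded by (18). Since $\sum_kk^2p_k$ is bounded, the tail of the sum is small uniformly in $n$ and in the lattice. For fixed $k$,
$$
\|Z_k-\bar Z_k\|^2_{L^2(\gamma)}=\mathbb E\bigl[e^{(\varphi,P\varphi')}(1-e^{-\Xi_n});\ \mathcal E_k\times\mathcal E_k\bigr]\le e^{k+1}\bigl(\mathbb Ee^{2\Xi_{n_1}}\bigr)^{1/2}\bigl(\mathbb E\,\Xi_n^2\bigr)^{1/2},
$$
which tends to zero uniformly. The inequality $|x\log x-y\log y|\le C|x-y|^{1/2}(1+x+y)$ for $x,y\ge0$ then shows that each term of the sum tends to zero uniformly. ∎
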